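# Stabilization of a fluid-solid system by a passive solid: Arbitrary decay rates and lower bounds for the linearized system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a free deformable solid immersed in a viscous incompressible fluid, in a bounded smooth container of dimension 2 or 3, with connected fluid domain. The system is linearized at rest. Court proved that any exponential decay rate can be obtained if the deformation is prescribed by a feedback law. We show that no control is needed. For every rate there is a purely elastic solid with finitely many deformation modes for which the free system decays at this rate. There is also an isotropic Kelvin–Voigt continuum with smooth coefficients which does so; in dimension 3 its density can be any given positive constant. Conversely, to reach a large rate $\lambda$, the first kind of solid needs at least $c\lambda^{d/2}$ independent boundary deformations. The second kind, at given constant density, needs a stiffness contrast of at least $c\lambda$.

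## 1. Introduction

A rigid solid floating in a closed container of viscous fluid comes to rest at a definite exponential rate. Court [4] proved that a solid which deforms itself can impose any rate on the linearized system. His feedback has to measure the velocity of the fluid and to actuate the solid. We show that a constitutive law can replace both the measurement and the actuation, and we bound from below the complexity of the material this requires.

### 1.1. Presentation of the model

Let $\mathcal S\Subset\mathcal O$ be bounded smooth connected open subsets of $\mathbb R^d$, $d\in\{2,3\}$. We assume throughout that $\mathcal F=\mathcal O\setminus\overline{\mathcal S}$ is connected. The viscosity $\nu>0$ and a constant $\rho_{\mathcal S}>0$ are given. We write $D(U)=\frac12(\nabla U+\nabla U^T)$ and $\sigma(U,P)=2\nu D(U)-P\,\mathrm{Id}$, and $n$ is the normal exterior to $\mathcal F$.

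The solid has density $\rho$, mass $M$ and inertia $I_0$, and $y$ is measured from its center of mass. The linearized system of [4] is

$$
\begin{aligned}
&\partial_tU-\operatorname{div}\sigma(U,P)=0,\qquad \operatorname{div}U=0\quad\text{in }\mathcal F,\\
&U=0\ \text{ on }\partial\mathcal O,\qquad U=H'+\Omega\wedge y+\zeta\ \text{ on }\partial\mathcal S,\\
&MH''=-\int_{\partial\mathcal S}\sigma(U,P)n,\qquad I_0\Omega'=-\int_{\partial\mathcal S}y\wedge\sigma(U,P)n .
\end{aligned}\tag{1}
$$

Here $\zeta$ is the trace of $\partial_t\xi$, where $\xi$ is the displacement of the solid in its own frame. It obeys the linearized constraints of volume conservation and self-propulsion:

$$
\int_{\partial\mathcal S}\xi\cdot n=0,\qquad\int_{\mathcal S}\rho\,\xi=0,\qquad\int_{\mathcal S}\rho\,y\wedge\xi=0.\tag{2}
$$

We denote by $v$ the velocity equal to $U$ in $\mathcal F$ and to $H'+\Omega\wedge y+\partial_t\xi$ in $\mathcal S$.

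### 1.2. The passive problem

In [4], $\xi$ is a control. Here it is an unknown, governed by one of two laws.

A *modal solid* has density $\rho_{\mathcal S}$. It is given by a finite-dimensional space $W\subset C^\infty(\overline{\mathcal S})^d$ of fields satisfying (2) and by a scalar product $K$ on $W$. Its displacement $\xi(t)\in W$ satisfies

$$
\rho_{\mathcal S}\int_{\mathcal S}\partial_t^2\xi\cdot w+K(\xi,w)=-\int_{\partial\mathcal S}\sigma(U,P)n\cdot w\qquad(w\in W).\tag{3}
$$

This solid is purely elastic, so all dissipation takes place in the fluid.

A *Kelvin–Voigt solid* is given by positive functions $\rho,E\in C^\infty(\overline{\mathcal S})$ and a constant $\tau>0$. It satisfies

$$
\rho\,\partial_tv=\operatorname{div}\big(E\,D(\xi+\tau\partial_t\xi)\big)\ \text{ in }\mathcal S,\qquad E\,D(\xi+\tau\partial_t\xi)n=\sigma(U,P)n\ \text{ on }\partial\mathcal S.\tag{4}
$$

Let $k(\xi)$ be $K(\xi,\xi)$ in the first case and $\int_{\mathcal S}E|D(\xi)|^2$ in the second. In both cases the energy

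$$
\mathcal E=\int_{\mathcal F}|U|^2+M|H'|^2+I_0\Omega\cdot\Omega+\int_{\mathcal S}\rho|\partial_t\xi|^2+k(\xi)
$$

is nonincreasing. We say that the solid *has rate* $\lambda$ if there is a constant $C$ such that every finite-energy solution satisfies $\mathcal E(t)\le Ce^{-2\lambda t}\mathcal E(0)$.

### 1.3. The main results and the strategy

**Theorem 1.1.** *Let $\lambda>0$.*

*(a) There is a modal solid which has rate $\lambda$.*

*(b) For every small enough $\tau>0$ there is a Kelvin–Voigt solid $(\rho,E,\tau)$ which has rate $\lambda$. If $d=3$, one can take $\rho\equiv\rho_{\mathcal S}$.*

The shape of the solid is restored at the same rate as the velocities decay.

Let $0<\mu_1\le\mu_2\le\cdots$ be the decay rates of the eigenmodes of (1) for $\zeta=0$ and $\rho=\rho_{\mathcal S}$. Let $N(\lambda)=\#\{j:\mu_j<\lambda\}$.

**Theorem 1.2.** *There is $c_0>0$, depending only on $\mathcal O,\mathcal S,\nu,\rho_{\mathcal S}$, such that the following holds.*

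*(a) If a modal solid has rate $\lambda$, the space $\Xi$ of traces of $W$ on $\partial\mathcal S$ satisfies $\dim\Xi\ge N(\lambda)$. Moreover $N(\lambda)\ge c_0\lambda^{d/2}$ for large $\lambda$.*

*(b) If a Kelvin–Voigt solid of density $\rho_{\mathcal S}$ has rate $\lambda$, then $\max E/\min E\ge c_0\lambda$.*

Thus $j$ elastic modes never give a rate above $\mu_{j+1}$. Homogeneous materials of density $\rho_{\mathcal S}$ have bounded rates, whatever their stiffness and damping.

We do not claim that these lower bounds are sharp. The proof of Theorem 1.1 gives no estimate of $\dim W$, of the contrast or of the constant $C$. The nonlinear system is not treated.

To prove Theorem 1.1 we first attach to the solid a finite network of masses, springs and dashpots. A resonance turns the slow real eigenvalues into complex pairs. We then push each pair to the left along a chain of discs, adding many weakly coupled oscillators at each step. The length of a step does not shrink with the coupling, and this is what allows the network to stay passive. Next we replace the dashpots by rapidly oscillating boundary deformations, which the fluid damps. Finally we approximate the resulting modal solid by a continuum containing a thin truss.

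Arbitrary rates have been obtained by active feedback in [13, 4], and locally for the nonlinear fluid-solid system in [5]. For active feedback, the number of actuators is governed by the largest multiplicity of the slow eigenvalues [1]. In Theorem 1.2(a) it is their total number that counts. For uncontrolled structures with Kelvin–Voigt damping, analyticity and exponential decay are proven in [10, 14]; see [9] for a damped nonlinear model. In these works the material is given, and we know of no earlier result showing that the rate is unbounded over materials. The closest in spirit is [3], which obtains arbitrarily large decay for a string by choosing its damping coefficient.

Several tools are borrowed. The chain of discs imitates the proof of Runge's theorem. Lemma 5.2 and Theorem 1.2(a) use the idea of the sign characteristic of a self-adjoint pencil [7]. Lemma 5.3 is a form of balanced realization [12], and the difficulty of obtaining second-order realizations with positive damping appears in [6]. Synthesizing an elastic energy by a truss, and thickening the truss into a continuum, is the method of Camar-Eddine and Seppecher [2]; planar trusses are treated in [11, 8]. We prove the version needed here, which also controls traces and excludes parasitic slow modes.

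### 1.4. Plan

Section 2 fixes the notation, and Section 3 reduces decay to a spectral question. Theorem 1.2 is proven in Section 4. The modal solid is constructed in Section 5 and the Kelvin–Voigt solid in Section 6.

## 2. Definitions and notation

Let $\mathcal R$ be the space of rigid velocity fields. We set

$$
\mathbf V=\{v\in\mathbf H^1_0(\mathcal O):\operatorname{div}v=0\text{ in }\mathcal F\},\qquad \mathbf V_0=\{v\in\mathbf V:v|_{\mathcal S}\in\mathcal R\},
$$

and $\mathbf V^\infty=\{v\in\mathbf V:v|_{\mathcal S}\in C^\infty(\overline{\mathcal S})^d\}$. A quadratic form and its bilinear form are denoted by the same letter. We use

$$
a(v)=2\nu\int_{\mathcal F}|D(v)|^2,\qquad m_\rho(v)=\int_{\mathcal F}|v|^2+\int_{\mathcal S}\rho|v|^2,\qquad k_E(v)=\int_{\mathcal S}E|D(v)|^2,
$$

and $m_0=m_{\rho_{\mathcal S}}$. By Korn's inequality, $a(v)$ is equivalent to $\|v\|^2_{\mathbf H^1(\mathcal F)}$ on $\mathbf V$. In particular $a$ is coercive on $\mathbf V_0$. The $\mu_j$ are the eigenvalues of $a$ relative to $m_0$ on $\mathbf V_0$, and $(\varphi_j)$ denotes an $m_0$-orthonormal basis of eigenfunctions.

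Since $\mathcal F$ is connected, there is a bounded linear lifting $L_0$ of the zero-flux elements of $\mathbf H^{1/2}(\partial\mathcal S)$ to divergence-free fields in $\mathbf H^1(\mathcal F)$ vanishing on $\partial\mathcal O$.

Let $\mathbf V_1$ be the $a$-orthogonal complement of $\mathbf V_0$, so that $\mathbf V=\mathbf V_0\oplus\mathbf V_1$. By the lifting and Korn's inequality, $\int_{\mathcal S}|D(v)|^2$ is equivalent to $\operatorname{dist}(v,\mathbf V_0)^2$. Hence this form is coercive on $\mathbf V_1$.

Let $\mathbf V_2$ consist of the elements of $\mathbf V_1$ which are harmonic in $\mathcal S$. The form $a$ is coercive on $\mathbf V_2$. Modulo $\mathcal R$, every smooth zero-flux field on $\partial\mathcal S$ is the trace of an element of $\mathbf V_2\cap\mathbf V^\infty$. This last space is therefore infinite-dimensional.

For a modal solid we set $Y=\mathcal R\oplus W$ and $\mathbf V_W=\{v\in\mathbf V:v|_{\mathcal S}\in Y\}$. We extend $K$ to these spaces through the $W$-component.

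**Definition 2.1.** A *triple* on a real Hilbert space $X$ consists of bounded symmetric nonnegative forms $(m,c,k)$ such that:

- $m$ is compact and $c+m$ is coercive;
- $c$ is coercive on $X_0=\ker k$, and $k$ is coercive on $X_0^\perp$.

The triple is *coercive* if $c$ is coercive on $X$. Its *spectrum* $\Sigma$ is the set of complex $s\ne0$ for which the complexified operator

$$
\mathcal P(s)=sm+c+s^{-1}k:X\to X'
$$

is not invertible. We write $\Sigma_\lambda=\Sigma\cap\{\operatorname{Re}s\ge-\lambda\}$.

## 3. Operator formulation

The weak form of both passive systems is

$$
m(\partial_tv,\phi)+c(v,\phi)+k(\xi,\phi)=0\quad(\phi\in X),\qquad\partial_t\xi=v\ \text{ in }X/X_0 .\tag{5}
$$

The triple is $(m_0,a,K)$ on $\mathbf V_W$ for (1)–(3). It is $(m_\rho,a+\tau k_E,k_E)$ on $\mathbf V$ for (1), (2), (4). In both cases $\mathcal E=m(v)+k(\xi)$.

**Lemma 3.1.** *For these two triples, (5) defines an analytic semigroup on the energy space. If $\Sigma_\lambda=\emptyset$, the solid has rate $\lambda$. If it has rate $\lambda$, then $\Sigma\subset\{\operatorname{Re}s\le-\lambda\}$.*

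*Proof.* The form $c(v,\phi)+k(\xi,\phi)-k(v,\chi)$ is bounded on $X\times(X/X_0)$. It becomes coercive when the energy scalar product is added, so it defines an analytic semigroup.

A number $s$ is in the resolvent set exactly when adding $s$ times the energy scalar product makes this form invertible. For $s\neq0$, eliminating $\xi$ gives $\mathcal P(s)$. For $s=0$ the form is invertible: one determines in turn $v$ modulo $X_0$, the $X_0$-component of $v$, and $\xi$. So the generator has spectrum $\Sigma$. For an analytic semigroup, the growth bound equals the spectral bound, and the spectrum meets each closed right half-plane in a compact set. ∎

**Lemma 3.2.** *Let $(m,c,k)$ be a coercive triple.*

*(i) If $k\le\Lambda c$, then $|s|^2\le\max(\lambda^2,2\lambda\Lambda)$ on $\Sigma_\lambda$. Also $\operatorname{Re}s<0$ on $\Sigma$.*

*(ii) If an open set contains $\Sigma_\lambda$, it contains the set $\Sigma_\lambda$ of every triple which has the same $X_0$ and is close enough in norm.*

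*Proof.* For $s>0$, $\mathcal P(s)$ is coercive. For non-real $s$, the operator $c+k/s$ is invertible by the Lax–Milgram lemma, so $\mathcal P(s)$ is Fredholm of index zero. If $\mathcal P(s)v=0$ with $v\neq0$, then $s$ is a non-real root of $ms^2+cs+k$, the forms being evaluated at $(v,\bar v)$. Thus $m>0$, $-2\operatorname{Re}s=c/m$ and $|s|^2=k/m$. This proves (i).

Write $v=v_0+v_1\in X_0\oplus X_0^\perp$ and set

$$
\widetilde{\mathcal P}(s)v=\mathcal P(s)(v_0+sv_1)=(sm+c)(v_0+sv_1,\cdot)+k(v_1,\cdot).\tag{6}
$$

This operator is norm-continuous in $(s,m,c,k)$. At $s=0$ it is triangular and invertible. Its inverse is thus bounded on compact subsets of $\mathbb C\setminus\Sigma$, and (ii) follows from (i) and a Neumann series. ∎

## 4. Lower bounds: Proof of Theorem 1.2

Assume that the solid has rate $\lambda$. By Lemma 3.1, the real symmetric form $\mathcal P(-\mu)$ is invertible for $0<\mu<\lambda$.

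### 4.1. The number of boundary deformations

Here $\mathcal P(-\mu)=a-\mu m_0-K/\mu$ is a compact perturbation of a coercive form. Its number of negative eigenvalues is therefore finite and constant on $(0,\lambda)$. For $\mu<\mu_1$ the form is positive on $\mathbf V_0$, so this number is at most $\dim W$.

Let $W_0$ consist of the elements of $W$ with zero trace, extended by zero to $\mathcal O$. By (2), $W_0$ is orthogonal to $\mathbf V_0$ for all three forms, and $a$ vanishes on it. For $\mu$ close to $\lambda$, the form $\mathcal P(-\mu)$ is then negative definite on $\operatorname{span}(\varphi_1,\dots,\varphi_{N(\lambda)})\oplus W_0$. Hence

$$
N(\lambda)\le\dim W-\dim W_0=\dim\Xi .
$$

For large $\lambda$, the domain $\mathcal F$ contains $c_0\lambda^{d/2}$ disjoint balls of radius $C\lambda^{-1/2}$. If $C$ is large, each supports a divergence-free field with $a<\lambda m_0$. The min-max principle completes the proof of (a).

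### 4.2. The contrast

In this subsection, constants do not depend on $E$ or $\tau$. Endow $\mathbf V_1$ with the scalar product $k_E$. Let $\gamma$ be the top of the essential spectrum of the operator which represents $a$. On the infinite-dimensional space $\mathbf V_2$ we have $a\ge k_E/(C\max E)$, so $\gamma\ge1/(C\max E)$.

The form $a-\gamma k_E$ is block diagonal on $\mathbf V_0\oplus\mathbf V_1$ and is not Fredholm. For $\mu=1/(\gamma+\tau)$ it differs from $\mathcal P(-\mu)$ by a compact form. Hence $\lambda\le1/(\gamma+\tau)$, and

$$
\lambda\le C\max E,\qquad\tau\le1/\lambda .\tag{7}
$$

Since the contrast is at least 1, we may assume $\lambda>4\mu_1$. By (7) it remains to prove $\min E\le C$.

For $0<\mu\le2\mu_1$ we have $1/\mu-\tau\ge1/(4\mu_1)$. If $\min E$ is large, it follows that $\mathcal P(-\mu)\le-C^{-1}(\min E)\|\cdot\|^2$ on $\mathbf V_1$. The Schur complement on $\mathbf V_0$ is then

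$$
a-\mu m_0+r_\mu,\qquad0\le r_\mu\le C(\min E)^{-1}\|\cdot\|^2 .
$$

It is continuous in $\mu$ and invertible, and it is coercive for $\mu<\mu_1$. So it is still coercive at $\mu=2\mu_1$. Testing with $\varphi_1$ gives $\mu_1\le C/\min E$. ∎

## 5. Stabilization by a modal solid

Increasing $\lambda$ if necessary, we assume that $\lambda>\mu_1$ and that $\lambda$ is none of the $\mu_j$.

### 5.1. Introduction of auxiliary networks

**Definition 5.1.** A *network* consists of a linear map $\Theta:\mathbb R^N\to\mathbf V^\infty$, for some $N\geq 1$, and of real symmetric positive definite $N\times N$ matrices $\mathsf M,\mathsf C,\mathsf K$. It defines on $\mathbf V_0\times\mathbb R^N$ the coercive triple

$$
m=m_0(v+\Theta q)+q\cdot\mathsf Mq,\qquad c=a(v+\Theta q)+q\cdot\mathsf Cq,\qquad k=q\cdot\mathsf Kq .
$$

For $s\notin\{-\mu_j\}$, eliminating $v$ from $s\mathcal P(s)$ leaves the symmetric matrix

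$$
Z(s)=s^2\mathsf M+s\mathsf C+\mathsf K+(s^2m_0+sa)(\Theta\,\cdot,\Theta\,\cdot)-s\sum_j\frac{g_j(s)g_j(s)^T}{s+\mu_j},
$$

where $g_j(s)\cdot q=(sm_0+a)(\Theta q,\varphi_j)$. Let $\Delta=\det Z$. Let $\Delta_1$ be the minor obtained by deleting the first row and column, with $\Delta_1=1$ if $N=1$. The non-real points of $\Sigma$ are the non-real zeros of $\Delta$. They are isolated, since $\Delta$ has no zero with positive real part.

### 5.2. Leaving the real axis

**Lemma 5.2.** *There is a network for which $\Sigma_\lambda$ consists of finitely many non-real simple zeros of $\Delta$.*

*Proof.* Suppose that $\mu>0$ and that $\varphi\in\mathbf V_0$ satisfies $(a-\mu m_0)(\theta,\varphi)=0$ for all $\theta\in\mathbf V^\infty$. Taking $\theta$ supported in $\mathcal S$ gives $\varphi=0$ in $\mathcal S$. Taking $\theta$ divergence-free then shows that $\varphi$ solves the Stokes eigenvalue equation in all of $\mathcal O$. So $\varphi$ is analytic, and hence zero.

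With $N=N(\lambda)$, we can therefore choose $\theta_1,\dots,\theta_N\in\mathbf V^\infty$ such that

$$
(a-\mu_jm_0)(\theta_i,\varphi_j)=\delta_{ij}\quad\text{whenever }\mu_i=\mu_j .
$$

Define a network by

$$
\Theta e_j=\varepsilon j\theta_j,\qquad s^2\mathsf M+s\mathsf C+\mathsf K=\operatorname{diag}\big((s+\mu_j)(s+2\lambda)\big).
$$

By Lemma 3.2, for small $\varepsilon$ the set $\Sigma_\lambda$ lies near $\{-\mu_1,\dots,-\mu_N\}$.

Fix one such point $-\mu$, and let $I=\{j:\mu_j=\mu\}$ and $r=|I|$. Eliminate only the $\varphi_j$ with $j\notin I$. Near $-\mu$, the spectrum is then the zero set of the holomorphic function

$$
(s+\mu)^r\Delta(s)=\det\begin{pmatrix}(s+\mu)\mathrm I_r&\varepsilon B(s)^T\\ \varepsilon sB(s)&\operatorname{diag}\big((s+\mu_j)(s+2\lambda)\big)+O(\varepsilon^2)\end{pmatrix}.
$$

Here $B$ has columns $g_j/\varepsilon$, $j\in I$, so $B_{ij}(-\mu)=j\delta_{ij}$ for $i,j\in I$. By Rouché's theorem this function has exactly $2r$ zeros near $-\mu$.

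Put $s=-\mu+\varepsilon z$ and divide by $\varepsilon^{2r}$. As $\varepsilon\to0$, the result converges locally uniformly to a nonzero multiple of

$$
\prod_{j\in I}\big((2\lambda-\mu)z^2+\mu j^2\big).
$$

This polynomial has $2r$ distinct non-real roots. So all $2r$ zeros are simple and non-real for small $\varepsilon$. ∎

### 5.3. Pushing the eigenvalues

**Lemma 5.3.** *Let $f=Q/P$, where $P$ and $Q$ are coprime polynomials and $\deg Q<\deg P$. Assume that the zeros of $P$ lie in $\{|s-s_0|<r\}$ and that $|f|\le\eta$ on the boundary of this disc. Then*

$$
f(s)=b^T(s-A)^{-1}b,\qquad A=A^T,\qquad\|A-s_0\|\le r,\qquad|b|^2\le r\eta,
$$

*for a complex vector $b$ and a complex matrix $A$ whose characteristic polynomial is a constant multiple of $P$.*

*Proof.* By scaling, take $s_0=0$ and $r=1$. Write $f=\sum_{j\ge0}f_js^{-j-1}$. The Hankel matrix $\Gamma=(f_{i+j})$ is symmetric and has norm at most $\eta$ on $\ell^2$. By Kronecker's theorem its rank is $p=\deg P$. Takagi's factorization gives $\Gamma=OO^T$ with $O=U\Lambda^{1/2}$, where $U:\mathbb C^p\to\ell^2$ is an isometry and $\Lambda$ is diagonal with entries in $(0,\eta]$.

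Let $S$ be the backward shift. Since $S\Gamma=\Gamma S^T$, the range of $O$ is invariant under $S$, so $SO=OA$ for a matrix $A$. As $S\Gamma=OAO^T$ is symmetric, so is $A$. With $b=O^Te_0$ we get $f_j=b^TA^jb$ and $|b|^2\le\eta$.

The matrix $T=\Lambda^{1/2}A\Lambda^{-1/2}=U^*SU$ is a contraction, and $A^*A=\bar AA$ is similar to $\bar TT$. Hence $\|A\|\le1$. Finally, $P$ divides the characteristic polynomial of $A$ and has the same degree. ∎

Let $\operatorname{Re}s_0<0<\operatorname{Im}s_0$ and

$$
0<16h\le\min(|\operatorname{Re}s_0|,\operatorname{Im}s_0).\tag{8}
$$

Put $\mathbb D_r=\{|s-s_0|<rh\}$. We call a network *prepared in* $\mathbb D_r$ if $\Delta$ has at least one zero in the closed disc $\overline{\mathbb D_4}$, all these zeros lie in $\mathbb D_r$, and none of them is a zero of $\Delta_1$.

**Lemma 5.4.** *Let a network be prepared in $\mathbb D_1$. For every large integer $L$, it can be extended by new variables to a network prepared in $\mathbb D_{1/2}$, with $k/c$ bounded independently of $L$. Outside $\mathbb D_4$ and its mirror image in the real axis, the new variables can be eliminated. This adds to $\mathsf K_{11}$ a holomorphic function of $s$ bounded by $C4^{-L}$.*

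*Proof.* Constants do not depend on $L$.

*Step 1: two polynomials.* Use the variable $x=(s-s_0)/h$. Write $\Delta=uR$, where $R$ is a monic polynomial of degree $l\geq1$ with zeros in $|x|<1$, and $u$ has no zero near $\{|x|\le4\}$. The function $G=\Delta_1/u$ has no zero in common with $R$.

By Euclidean division, $x^L=RP_0+P_1$, where

$$
P_1(x)=\frac1{2\pi i}\oint_{|z|=1}\frac{z^L}{R(z)}\,\frac{R(z)-R(x)}{z-x}\,dz
$$

has bounded coefficients. Hermite interpolation gives a polynomial $Q$ of degree less than $l$, with bounded coefficients, such that $g=(P_1-GQ)/R$ is holomorphic. The function $g$ is bounded on a fixed disc of radius larger than 4.

Let $g_L$ be the sum of the Taylor terms of $g$ of degree less than $L-l$, and let $P=P_0+g_L$. Then $P$ is monic of degree $L-l$, and $RP+GQ=x^L-R(g-g_L)$. Therefore

$$
|RP+GQ-x^L|\le C4^{-L}|x|^L\qquad(1/2\le|x|\le4).\tag{9}
$$

We change the constant terms of $Q$ and then of $P$, by less than $8^{-L}$, so that $Q\not\equiv0$ and $P$ has no zero in common with $GQ$ in $|x|\le4$. This preserves (9).

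By (9), $|RP-x^L|\le C$ on the same annulus. By Rouché's theorem, all zeros of $P$ lie in $|x|<4$. Using also the maximum principle, we obtain for $f=Q/P$

$$
|P|\le C\max(1,|x|)^L\quad(|x|\le4),\qquad|f|\le C4^{-L}\quad(|x|\ge4).\tag{10}
$$

*Step 2: a passive realization.* Apply Lemma 5.3 to $f$, as a function of $s$, with $r=4h$. Write $A=-A_1+iA_2$ with $A_1,A_2$ real symmetric. By (8), the matrices $A_1/|\operatorname{Re}s_0|$ and $A_2/\operatorname{Im}s_0$ are within $1/4$ of the identity. Hence

$$
A_1A_2+A_2A_1\ge\tfrac78|\operatorname{Re}s_0|\operatorname{Im}s_0 .
$$

It follows that the three coefficients of

$$
\begin{aligned}
T(s)&=(s-A)A_2^{-1}(s-\bar A)\\
&=s^2A_2^{-1}+sA_2^{-1}(A_1A_2+A_2A_1)A_2^{-1}+(A_1A_2^{-1}A_1+A_2)
\end{aligned}
$$

are real symmetric, and are bounded above and below by positive constants.

Since $A_2$ is invertible, there are real vectors $\beta_0,\beta_1$ with $A\beta_1+\beta_0=(1-i)b$. Their norms are $O(2^{-L})$. Put $\beta(s)=s\beta_1+\beta_0$. Extend $\Theta$ by zero, and define the new matrices as the coefficients of

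$$
\begin{pmatrix}s^2\mathsf M+s\mathsf C+\mathsf K&e_1\beta(s)^T\\ \beta(s)e_1^T&T(s)\end{pmatrix}.
$$

For large $L$ they are uniformly bounded and uniformly positive definite. So they define a network with $k/c$ bounded.

For real $s$ we have $T(s)^{-1}=\operatorname{Im}(s-A)^{-1}$ and $\beta(s)=(1-i)b+(s-A)\beta_1$. Expanding, and using $(1-i)^2=-2i$, gives

$$
-\beta^TT^{-1}\beta=f+\tilde f,\qquad\tilde f(s)=\overline{f(\bar s)}-\beta_1\cdot A_2\beta_1 .
$$

This identity extends to complex $s$. Eliminating the new variables adds $f+\tilde f$ to $\mathsf K_{11}$. By (10), $|\tilde f|\le C4^{-L}$ outside the mirror image of $\mathbb D_4$. This proves the last assertion of the lemma.

*Step 3: the new zeros.* The new determinant is $\big(\Delta+(f+\tilde f)\Delta_1\big)\det T$, and the new minor is $\Delta_1\det T$. On $\overline{\mathbb D_4}$, up to nonvanishing factors, these are

$$
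RP+GQ+GP\tilde f\qquad\text{and}\qquad GP .
$$

By (9) and (10), the first equals $x^L(1+O(2^{-L}))$ on $1/2\le|x|\le4$. It therefore has $L$ zeros in $\overline{\mathbb D_4}$, all in $\mathbb D_{1/2}$. A common zero of the two functions would satisfy $P=GQ=0$ or $G=R=0$, and both are excluded. ∎

**Proposition 5.5.** *There is a network with $\Sigma_\lambda=\emptyset$.*

*Proof.* Suppose that $\Sigma_\lambda$ consists of $j\ge1$ conjugate pairs of non-real simple zeros of $\Delta$. By Lemma 5.2 and induction, it suffices to construct a network of the same kind with at most $j-1$ pairs.

Let $s_0$ be one of these zeros, with $\operatorname{Im}s_0>0$. Since it is simple, the adjugate of $Z(s_0)$ has rank one. Being symmetric, it has a nonzero diagonal entry. After renumbering, $\Delta_1(s_0)\ne0$.

Join $s_0$ to a point of real part $-2\lambda$ by an arc in the open quadrant which meets no other zero of $\Delta$. Choose $h$ so small that (8) holds along the arc and that its closed $4h$-neighborhood $\mathcal N$ contains no other zero. Take points $s_0,\dots,s_J$ along the arc, ending at its endpoint, with consecutive distances less than $h/2$.

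Apply Lemma 5.4 successively with these centers. At each step, outside the two discs, the regularized pencil (6) changes by $O(4^{-L})$. Up to a nonvanishing factor, so does $\Delta$ on compact non-real sets. We may thus choose $L$ so large that:

- no zero appears in $\mathcal N\setminus\mathbb D_4$;
- each of the other pairs moves as little as we wish and stays simple, by Rouché's theorem;
- no further point of $\Sigma_\lambda$ appears outside the two discs, by the uniform bound of Lemma 3.2(i) and the Neumann series used for Lemma 3.2(ii).

After the step centered at $s_i$, all zeros in $\mathcal N$ are within $h/2$ of $s_i$. The hypothesis of Lemma 5.4 therefore holds at $s_{i+1}$. After the last step these zeros have real part less than $-\lambda$. ∎

### 5.4. Proof of Theorem 1.1(a)

Take the network of Proposition 5.5. Choose an $a$-orthonormal sequence $(\psi_j)$ in $\mathbf V_2\cap\mathbf V^\infty$ and an $m_0$-orthonormal sequence $(\chi_j)$ in $C_c^\infty(\mathcal S)^d$. Set

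$$
\Theta_lq=\Theta q+\sum_{i=1}^N(\mathsf C^{1/2}q)_i\,\psi_{l+i}+\sum_{i=1}^N(\mathsf M^{1/2}q)_i\,\chi_{l+i}.
$$

The $\psi_j$ are $a$-orthogonal to $\mathbf V_0$. They tend to zero weakly in $\mathbf H^1$, hence strongly in $\mathbf L^2$. The $\chi_j$ do not contribute to $a$ and tend to zero weakly in $\mathbf L^2(\mathcal S)$. The restrictions of $v+\Theta q$ to $\mathcal S$ range over a finite-dimensional space.

Consequently, as $l\to\infty$,

$$
\big(m_0(v+\Theta_lq),\ a(v+\Theta_lq),\ q\cdot\mathsf Kq\big)
$$

converges in norm on $\mathbf V_0\times\mathbb R^N$ to the triple of the network. For large $l$ it is coercive, and $\Sigma_\lambda=\emptyset$ by Lemma 3.2.

Coercivity shows that $(v,q)\mapsto v+\Theta_lq$ is injective. So $\Theta_lq$ is not rigid in $\mathcal S$ when $q\neq0$. Let $w_q$ be the $\mathbf L^2(\mathcal S)$-projection of $\Theta_lq|_{\mathcal S}$ onto $\mathcal R^\perp$. It is smooth and satisfies (2). Define $W=\{w_q:q\in\mathbb R^N\}$ and $K(w_q)=q\cdot\mathsf Kq$. The map $(v,q)\mapsto v+\Theta_lq$ identifies the triple above with $(m_0,a,K)$ on $\mathbf V_W$. Lemma 3.1 concludes the proof. ∎

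## 6. Definition of a Kelvin–Voigt solid from a modal solid

### 6.1. Reduction to a static problem

**Proposition 6.1.** *Let $(W,K)$ be a modal solid and let $\delta>0$. There are positive $\rho,E\in C^\infty(\overline{\mathcal S})$, with $\rho=\rho_{\mathcal S}$ if $d=3$, and bounded linear maps $J:Y\to\mathbf H^1(\mathcal S)$ and $\pi:\mathbf H^1(\mathcal S)\to Y$, such that:*

*(i) $\pi J=\mathrm{Id}$, $J=\mathrm{Id}$ on $\mathcal R$, and $Jw=w$ on $\partial\mathcal S$;*

*(ii) $K(\pi v)\le k_E(v)$ for all $v\in\mathbf H^1(\mathcal S)$, and $k_E(Jw)\le(1+\delta)K(w)$ for all $w\in Y$;*

*(iii) $\big|\int_{\mathcal S}\rho|Jw|^2-\rho_{\mathcal S}\int_{\mathcal S}|w|^2\big|\le\delta\int_{\mathcal S}|w|^2$ for all $w\in Y$;*

*(iv) $\|z\|^2_{\mathbf H^{1/2}(\partial\mathcal S)}+\int_{\mathcal S}\rho|z|^2\le\delta\,k_E(z)$ whenever $\pi z=0$.*

We postpone the proof to Section 6.2.

*Proof of Theorem 1.1(b).* Take the modal solid of Section 5.4. By Lemma 3.2, for every small enough $\tau<1/\lambda$, the coercive triple $(m_0,a+\tau K,K)$ has $\Sigma_\lambda=\emptyset$. Fix such a $\tau$. The same holds for the coercive triple

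$$
\big(m_0\oplus0,\ (a+\tau K)\oplus\tau\mathrm I,\ K\oplus\mathrm I\big)\quad\text{on }\mathbf V_W\times\ell^2,\tag{11}
$$

whose only additional spectral point is $-1/\tau$.

Apply Proposition 6.1. Let $\mathbf Z$ be the space of zero-flux fields in $\ker\pi$, with the scalar product $k_E$. By (iv) and Korn's inequality it is a Hilbert space, which we identify isometrically with $\ell^2$. By (i), the map

$$
(v,z)\longmapsto\begin{cases}v+L_0(z|_{\partial\mathcal S})&\text{in }\mathcal F,\\ J(v|_{\mathcal S})+z&\text{in }\mathcal S\end{cases}
$$

is an isomorphism from $\mathbf V_W\times\mathbf Z$ onto $\mathbf V$. It sends $\mathbf V_0\times\{0\}$ onto $\mathbf V_0$.

By (ii), the form $k_E-K\circ\pi$ is nonnegative. The Cauchy–Schwarz inequality for this form gives $|k_E(Jw,z)|^2\le\delta K(w)k_E(z)$ for $z\in\mathbf Z$. Together with (ii)–(iv), this shows that the pull-back of $(m_\rho,a+\tau k_E,k_E)$ differs from the fixed triple (11) by $O(\sqrt\delta)$ in norm. For small $\delta$, Lemmas 3.2 and 3.1 give the rate $\lambda$. ∎

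### 6.2. Proof of Proposition 6.1

Let $h>0$ be small. Constants $C$ do not depend on $h$, and $\|w\|$ denotes the $\mathbf L^2$ norm on $Y$.

**Step 1: anchors.** Let $\mathcal S_h=\{y\in\mathcal S:\operatorname{dist}(y,\partial\mathcal S)>3h\}$, and let $\mathcal L=\mathcal S\setminus\overline{\mathcal S_h}$ be the boundary layer. Choose a maximal $5h$-separated subset of $\partial\mathcal S_h$, and another one of $\{y\in\mathcal S:\operatorname{dist}(y,\partial\mathcal S)\ge8h\}$. Call these points $y_\alpha$. The *anchors* are the balls $B_\alpha=B(y_\alpha,h)$, and $B$ is their union. For small $h$, the open set $\mathcal U=\mathcal S_h\setminus\overline B$ is connected.

Let $p_\alpha(v)$ be the $\mathbf L^2(B_\alpha)$-projection of $v$ onto $\mathcal R$, and let $p(v)=(p_\alpha(v))_\alpha$. For a family $\mathbf r=(r_\alpha)$ of rigid fields, put $|\mathbf r|^2=\sum_\alpha\int_{B_\alpha}|r_\alpha|^2$.

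Each of $\mathcal S$ and $\mathcal L$ is a union of connected cells of diameter $O(h)$ with bounded overlap. These can be chosen uniformly Lipschitz after rescaling, each containing a ball of radius $h/4$ included in $B$. The Korn–Poincaré inequality on the anchors and on the cells gives

$$
\int_\omega|v|^2\le Ch^2\int_{\omega\cup B}|D(v)|^2+C|p(v)|^2,\qquad\omega\in\{B,\mathcal L,\mathcal S\}.\tag{12}
$$

Multiply $v$ by a cutoff equal to 1 on $\partial\mathcal S$, vanishing on $\mathcal S_h$, and with gradient $O(1/h)$. The product vanishes on a fixed ball. Korn's inequality in $\mathcal S$ and (12) then give

$$
\|v\|^2_{\mathbf H^{1/2}(\partial\mathcal S)}\le C\int_{\mathcal L\cup B}|D(v)|^2+Ch^{-2}|p(v)|^2 .\tag{13}
$$

For $w\in Y$, set $w^h=w+\sum_\alpha\chi_\alpha(p_\alpha(w)-w)$. Here $\chi_\alpha$ is a rescaled cutoff, equal to 1 on $B(y_\alpha,3h/2)$ and supported in $B(y_\alpha,2h)$. Then $w^h=w$ on $\partial\mathcal S$, and

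$$
|w^h-w|\le Ch\|w\|,\qquad|\nabla w^h|\le C\|w\| .\tag{14}
$$

If $p(w)=0$, then (14) gives $|w|\le Ch\|w\|$ everywhere. So for small $h$ the map $p|_Y$ is injective and has a linear left inverse $\Pi$. We define

$$
\pi=\Pi\circ p,\qquad\mathcal Q(\mathbf r)=K(\Pi\mathbf r)+h^{-3}|\mathbf r-p(\Pi\mathbf r)|^2 .
$$

The form $\mathcal Q$ vanishes exactly on the constant families $\mathbf r$, and $\mathcal Q(p(w))=K(w)$ for $w\in Y$.

**Step 2: a truss.** A *truss* has finitely many nodes in $\mathcal S_h$. A node $y$ either lies in an anchor $B_\alpha$ and has displacement $r_\alpha(y)$, or lies in $\mathcal U$ and is *free*. A *bar* is a segment in $\mathcal S_h$ joining two nodes, at least one of them free. It meets no closed anchor except one containing an endpoint.

A bar with unit direction $e$, stiffness $\kappa>0$ and end displacements $u,u'$ has *elongation* $e\cdot(u-u')$ and energy $\kappa(e\cdot(u-u'))^2$. The *response* $\mathcal Q_T(\mathbf r)$ is the total energy, minimized over the displacements of the free nodes.

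**Lemma 6.2.** *There is a truss with $(1+h)\mathcal Q\le\mathcal Q_T\le(1+2h)\mathcal Q$ whose nodes are distinct and whose bars meet, outside $B$, only at common endpoints.*

*Proof.* At first we allow nodes to coincide and bars to overlap. To *hinge* a new free node is to join it to $d$ existing nodes in linearly independent directions. If all hinge bars have zero elongation, the displacement of each node is a uniquely determined linear function of $\mathbf r$. Repeated hinging allows three operations.

*Rigid extension.* For every $\alpha$ and every $y\in\mathcal U$, we can produce a node at $y$ with displacement $r_\alpha(y)$. Near a point of $\partial B_\alpha\cap\mathcal S_h$, we hinge on $d$ nodes of $B_\alpha$. If the claim holds on a nonempty open subset of a ball contained in $\mathcal U$, one more hinge gives it on the whole ball. By connectedness it holds on $\mathcal U$.

We now subtract $r_1$ from all displacements, which changes no elongation. We then have *immobile* nodes available everywhere in $\mathcal U$.

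*Transmission.* Suppose that a free node has displacement $u_0$ with $u_0\cdot e=\ell(\mathbf r)$, where $|e|=1$. Given $y\in\mathcal U$ and a vector $f\neq0$, we can produce a node at $y$ with displacement $\ell(\mathbf r)f$.

Indeed, join the two points by a polygonal line in $\mathcal U$ with unit edge directions $t_1=e,t_2,\dots,t_j$. We require that $j\ge2$, that consecutive edges are not parallel, and that $t_j\cdot f\ne0$. At the $i$-th vertex choose $f_i$ with $f_i\cdot t_i\ne0$, taking $f_j=f$. Hinge this vertex on the preceding one and on $d-1$ immobile nodes in directions orthogonal to $f_i$. Its displacement is

$$
u_i=\frac{u_{i-1}\cdot t_i}{f_i\cdot t_i}\,f_i .
$$

Each ratio $(f_i\cdot t_{i+1})/(f_i\cdot t_i)$ can be given any value, so we can arrange $u_j=\ell f$.

*Addition.* Given two such functionals $\ell_1,\ell_2$, transmission and one hinge along the coordinate directions produce a node whose first two components are $\ell_1$ and $\ell_2$. The scalar product of its displacement with $e_1+e_2$ is $\ell_1+\ell_2$.

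The functionals obtained in this way form a vector space which contains every $(r_\alpha-r_1)(y)\cdot e$. It therefore contains every functional vanishing on constant families.

Write $(1+\frac32h)\mathcal Q=\sum_i\ell_i^2$. For each $i$, join a node of displacement $\ell_ie$ to a new immobile node, by a bar of direction $e$ and stiffness 1. As the stiffness of the hinge bars tends to infinity, the response tends to $(1+\frac32h)\mathcal Q$. Every response vanishes on constant families. So for a large finite stiffness, the required inequalities hold strictly on all other families.

For $\mathbf r=0$ the energy is positive definite in the free displacements. Hence the response is continuous in the positions of the nodes, and we can move the nodes slightly into general position. If $d=3$, this removes all unwanted intersections. If $d=2$, transversal crossings of two bars may remain in $\mathcal U$. At each one, insert a free node and split each of the two bars into two bars of twice its stiffness. The two axial components of the new displacement are independent, so minimizing over them restores the previous energy. ∎

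**Step 3: thickening the truss.** Let $\mathcal T$ be the union of the bars. On each bar $b$, choose a closed segment $I_b\subset\mathcal U$ of positive length which avoids the endpoints.

For $w\in W$, assign a rigid field to each node. For a node in $B_\alpha$ it is $p_\alpha(w)$. For a free node it is the translation by the minimizing displacement associated with $p(w)$.

We define a locally Lipschitz field $\tilde w$ near $\mathcal T\cup\overline B$, linear in $w$. It equals $p_\alpha(w)$ near $\overline{B_\alpha}$. It equals the rigid field of a node near the parts of the bars between that node and the segments $I_b$.

Near $I_b$, use the axial coordinate $t$ along $e$ and the transverse position $y'$. Let $r^-$ and $r^+$ be the rigid fields at the two ends and let $\gamma$ be the elongation. The rigid field $r=r^+-r^--\gamma e$ satisfies $r\cdot e=0$ on the axis. Put

$$
\tilde w=r^-+\theta(t)\gamma e+\psi(t)r-\psi'(t)(r\cdot y')e .
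$$

Here $\theta$ and $\psi$ equal 0 before $I_b$ and 1 after it, $\theta$ is continuous and affine on $I_b$, and $\psi$ is smooth. On the axis, the strains of the last two terms cancel. Hence, along $I_b$,

$$
D(\tilde w)=\frac{\gamma}{|I_b|}\,e\otimes e+O(|y'|).\tag{15}
$$

Let $\chi\in C_c^\infty(\mathcal S_h)$ equal 1 near $\mathcal T$ and be supported where $\tilde w$ is defined. Set $Jw=w^h+\chi(\tilde w-w^h)$ for $w\in W$, and $J=\mathrm{Id}$ on $\mathcal R$. Then $Jw=w^h$ on $\mathcal L\cup B$, and (i) holds.

If $d=3$, segments have zero capacity, so $\|\chi\|_{H^1}$ can be taken arbitrarily small. In that case we arrange

$$
\|Jw-w^h\|_{\mathbf H^1(\mathcal S)}\le h\|w\| .\tag{16}
$$

Let $R_b$ be the right cylinder of radius $\varepsilon$ and axis $I_b$. Remove the closed cylinders from the union of $B$ and the $\varepsilon$-neighborhood of $\mathcal T$. For small $\varepsilon$, what remains has one connected component for each anchor and one for each free node. We call these components *blocks*. Each is a finite union of convex open sets, and $Jw$ is rigid on it. Define

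$$
E_1=\kappa_b|I_b|^2/|R_b|\ \text{ on }R_b,\qquad E_1=\Lambda\ \text{ on the blocks},\qquad E_1=0\ \text{ elsewhere}.
$$

By (15), $k_{E_1}(Jw)\to\mathcal Q_T(p(w))$ as $\varepsilon\to0$, independently of $\Lambda$. Fix $\varepsilon$ so that

$$
k_{E_1}(Jw)\le(1+3h)K(w).\tag{17}
$$

Now let $v\in\mathbf H^1(\mathcal S)$. By the Cauchy–Schwarz inequality, $\int_{R_b}E_1|D(v)|^2$ is at least $\kappa_b$ times the squared difference of the means of $v\cdot e$ on the two end faces.

By Korn's inequality, on each block $v$ differs in $\mathbf H^1$ from a rigid field by $O(\Lambda^{-1/2})k_{E_1}(v)^{1/2}$. On the block of $B_\alpha$ this field can be taken to be $p_\alpha(v)$. For a rigid field $r$, the mean of $r\cdot e$ on an end face equals its value at the adjacent node. Therefore

$$
\mathcal Q_T(p(v))^{1/2}\le\big(1+O(\Lambda^{-1/2})\big)k_{E_1}(v)^{1/2}.
$$

By Lemma 6.2, we can fix $\Lambda$ so large that

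$$
\mathcal Q(p(v))\le k_{E_1}(v)\qquad\text{for all }v\in\mathbf H^1(\mathcal S).\tag{18}
$$

**Step 4: the coefficients.** Set

$$
E=E_1+h^{-1/2}\mathbf 1_{\mathcal L\cup B}+\varepsilon_1\mathbf 1_{\mathcal U}.
$$

If $d=3$, take $\varepsilon_1=h$. If $d=2$, take $\varepsilon_1>0$ so small that $\varepsilon_1\int_{\mathcal U}|D(Jw)|^2\le h\|w\|^2$.

We have $|\mathcal L|\le Ch$, and $Jw$ is rigid on each anchor. So (14), (17) and, if $d=3$, (16) give $k_E(Jw)\le(1+Ch^{1/2})K(w)$. By (18), $K(\pi v)\le k_E(v)$. This proves (ii) for small $h$.

If $\pi z=0$, then (18) gives $|p(z)|^2\le h^3k_E(z)$. By (13), it follows that $\|z\|^2_{\mathbf H^{1/2}(\partial\mathcal S)}\le Ch^{1/2}k_E(z)$.

If $d=3$, take $\rho=\rho_{\mathcal S}$. Since $E\ge h$, (12) gives $\int_{\mathcal S}|z|^2\le Ch\,k_E(z)$, which completes (iv). Property (iii) follows from (14) and (16).

If $d=2$, let $V_\alpha\subset\mathcal S$ be the Voronoi cell of $y_\alpha$, whose diameter is $O(h)$. Take

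$$
\rho=\varepsilon_2+\rho_{\mathcal S}\sum_\alpha\frac{|V_\alpha|}{|B_\alpha|}\mathbf 1_{B_\alpha}.
$$

For $\varepsilon_2=0$, property (iii) holds with error $O(h)$, by (14) and comparison with a Riemann sum. Property (iv) follows from (12) with $\omega=B$. Both persist for small $\varepsilon_2>0$, by (12) with $\omega=\mathcal S$.

We have thus obtained (i)–(iv) with $\delta/2$ in place of $\delta$, for positive piecewise constant coefficients whose discontinuity sets have measure zero. Approximate $E$ from above, and $\rho$ from below if $d=2$, by positive smooth functions converging boundedly almost everywhere. Property (iv) and the first inequality in (ii) are preserved by monotonicity. The remaining inequalities concern only the finite-dimensional space $Y$, so they hold with $\delta$ by dominated convergence. ∎
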